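# LOWER BOUNDS IN THE NORMAL APPROXIMATION OF HILBERT SPACE VALUED U-STATISTICS WITH COVARIANCE OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Hilbert space valued U-statistic of degree two with a fixed kernel whose linear part has a finite third moment and a covariance operator of finite rank $k\ge1$. If the degenerate part has a finite moment of order $p\in(4/3,2]$, then the error of normal approximation on balls with bounded centers is $O(n^{-\gamma})$, where $\gamma=\min\{1/2,\,(3p-4)/2,\,k(3p-4)/(4p)\}$. This exponent cannot be increased. Thus the least $p$ that guarantees the rate $n^{-1/2}$ is $5/3$ for $k\ge4$, $12/7$ for $k=3$ and $2$ for $k=2$, while for $k=1$ even boundedness of the kernel does not suffice. For $p=5/3$ and $k\le3$ we obtain lower bounds valid for every kernel. For $k=2,3$ they give the exact order of the error, up to an additive term $n^{-1/2}$.

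**Key words.** U-statistic, Hilbert space, normal approximation, rate of convergence, lower bound, singular covariance operator

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with a common law $\mathbf P$, and let $\Phi$ be a symmetric kernel with values in a real separable Hilbert space $H$. Suppose that $\Phi(X_1,X_2)$ is integrable and centered. Put
$$U_n=\binom n2^{-1}\sum_{i<j\le n}\Phi(X_i,X_j),\qquad g_1(x)=\mathbf E\Phi(x,X_2),\qquad g_2(x,y)=\Phi(x,y)-g_1(x)-g_1(y).$$
The kernel $g_2$ is degenerate:
$$\mathbf E g_2(x,X_2)=0\quad\text{for almost all }x.\tag{1}$$
Suppose that $0<\sigma^2=\mathbf E\|g_1\|^2<\infty$. Write $V$ for the covariance operator of $g_1(X_1)$, $\sigma_1^2\ge\sigma_2^2\ge\cdots$ for its eigenvalues and $k$ for its rank.

If $\mathbf E\|g_2\|^{4/3}<\infty$, then $T_n=2^{-1}n^{1/2}\sigma^{-1}U_n$ converges in law to a centered Gaussian vector $Y$ with covariance $\sigma^{-2}V$ (see [10]). We measure the error by
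$$\Delta_n(a)=\sup_r\big|\mathbf P\{\|T_n-a\|<r\}-\mathbf P\{\|Y-a\|<r\}\big|,\qquad D_n(A)=\sup_{\|a\|\le A}\Delta_n(a).$$
Borovskikh, Puri and Sazonov [3] proved that, with $\beta=\mathbf E\|\Phi\|^3$,
$$\Delta_n(a)\le c\,(1+\|a\|^3)\,\sigma^4(\sigma_1\cdots\sigma_9)^{-1}\sigma_9^{-1}\beta^2n^{-1/2}.\tag{2}$$
This estimate is void when $k\le8$.

Two facts suggest that, for a fixed kernel, the rate $n^{-1/2}$ should hold much more generally. First, for sums ($g_2=0$) with a finite third moment it holds in every rank. This follows from the estimate for convex sets [12] when $k<\infty$, and from the estimate of Zalesskii, Sazonov and Ul'yanov [15] when $k\ge6$. Senatov's examples [13] show that six eigenvalues must enter a uniform bound, but their distributions vary with $n$. Second, on the real line Korolyuk and Borovskikh [9] (see also [7]) obtained the rate $n^{-1/2}$ under the conditions
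$$\mathbf E\|g_1\|^3<\infty,\qquad \mathbf E\|g_2\|^{5/3}<\infty.\tag{3}$$
These exponents are optimal by [1].

The multivariate bounds for convex sets in [14], [4] concern a nonsingular covariance. Chakraborty and Das [5] allow a singular one. For centered balls they obtain a uniform rate $n^{-1/8}$ from fourth moments and two eigenvalues. The closest result in spirit to ours is that of Liu, Liu, Shao, Shi and Xu [11]. They find a sharp rank-dependent rate for fixed real degenerate kernels, where the limit is not Gaussian and the rank is that of an integral operator.

We show here that the two facts above cannot be combined. Under (3) the rate $n^{-1/2}$ holds for $4\le k<\infty$ and can fail in each of the ranks $1,2,3$, even when the linear part is exactly Gaussian. The reason is that the degenerate part can move $T_n$ off the support of $Y$. A displacement of size $u$ carries probability of order $u^{k/2}$ into a ball tangent to that support. We determine the resulting rate for every finite $k$ and every moment order in $(4/3,2]$.

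Placing the center of the ball in a direction of small variance is Senatov's idea [13]. Our randomization is of the kind used by Giné and Zinn [8]. Reserving a block of observations for smoothing is classical (see [3], [7]), and the simple blocking argument of Lemma 9 also appears in [11].

## 2. The theorems

For $k<\infty$ let $H_1$ be the range of $V$ and $H_0$ its null space. Put
$$M_n=\sup\big\{\mathbf E|(b,T_n)|^{k/2}:\ b\in H_0,\ \|b\|\le1\big\}.$$
Throughout, $A>0$ is arbitrary and fixed. The constants implied by $O$ and $\asymp$ may depend on $\mathbf P$, $\Phi$, $p$ and $A$.

**THEOREM 1.** *If (3) holds and $k=2$ or $k=3$, then*
$$D_n(A)+n^{-1/2}\asymp M_n+n^{-1/2}.$$

**THEOREM 2.** *Let (3) hold.*

(i) *Let $k=1$. If $\Phi(X_1,X_2)\in H_1$ a.s., then $D_n(A)=O(n^{-1/2})$. Otherwise $\liminf n^{1/4}D_n(A)>0$.*

(ii) *Let $k=2$. If $\mathbf E(b,\Phi)^2<\infty$ for all $b\in H_0$, then $D_n(A)=O(n^{-1/2})$. Otherwise $n^{1/2}D_n(A)\to\infty$.*

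**THEOREM 3.** *Let $1\le k<\infty$, $4/3<p\le2$ and*
$$\gamma=\min\Big\{\frac12,\ \frac{3p-4}2,\ \frac{k(3p-4)}{4p}\Big\}.$$

(i) *If $\mathbf E\|g_1\|^3<\infty$ and $\mathbf E\|g_2\|^p<\infty$, then $D_n(A)=O(n^{-\gamma})$.*

(ii) *Suppose $\gamma<1/2$, and let $0<\varepsilon_n\to0$. There are a law $\mathbf P$, a kernel with values in $\mathbf R^{k+1}$ and a unit vector $a$, none depending on $n$, such that $g_1(X_1)$ is Gaussian with covariance of rank $k$, $\mathbf E\|g_2\|^p<\infty$, and*
$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}n^{\gamma}\Delta_n(a)=\infty.$$

As is well known, the exponent $1/2$ cannot be exceeded even for sums of skewed summands. So $\gamma$ is optimal in all cases. It equals $1/2$ exactly when $k=2$, $p=2$, or $k=3$, $p\ge12/7$, or $k\ge4$, $p\ge5/3$.

Theorems 2 and 3, together with (2) for $k=\infty$, settle all ranks under the moment condition of [3].

**COROLLARY.** *Let $\beta<\infty$ and $1\le k\le\infty$. If $k=1$ and $\mathbf P\{\Phi(X_1,X_2)\notin H_1\}>0$, then $D_n(A)\asymp n^{-1/4}$. In every other case $D_n(A)=O(n^{-1/2})$.*

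The first case occurs for the sample mean and sample variance of a fair coin. Here $X_i=\pm1$ and $\Phi(x,y)=\big((x+y)/2,\ (x-y)^2/2-1\big)$.

Our other examples have the form
$$X_i=(G_i,\eta_i),\qquad\Phi(X_1,X_2)=(G_1+G_2,\ \eta_1\eta_2)\in\mathbf R^{k+1},\tag{4}$$
where $k^{1/2}G_i$ is standard Gaussian in $\mathbf R^k$, and $\eta_i$ is real, symmetric and independent of $G_i$. If $\eta_i$ is $\alpha$-stable, with $5/3<\alpha<2$ for $k=2$ or $5/3<\alpha<12/7$ for $k=3$, then (3) holds and we shall see that
$$D_n(A)\asymp n^{-k(3\alpha-4)/(4\alpha)}.\tag{5}$$

The lower bounds in Theorems 1 and 2 concern the supremum over centers, not each center. Unlike [3], we do not make the constants explicit, and we prove nothing new for $k=\infty$.

## 3. Proof of the theorems

From now on $k<\infty$, $\mathbf E\|g_1\|^3<\infty$ and $\mathbf E\|g_2\|^p<\infty$, where $4/3<p\le2$. We rescale $\Phi$ so that $\sigma=1$. Positive constants $c,C$ may depend on $\mathbf P,\Phi,p,A$, but not on $n$, on the ball, or on the vector $b$ below. It suffices to consider large $n$. Lemmas 1–3 lead to the lower bounds, and Lemmas 4–9 to the upper bounds.

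Write $x=x'+x''$ with $x'\in H_1\cong\mathbf R^k$ and $x''\in H_0$. Put
$$\xi_i=n^{-1/2}g_1(X_i),\qquad w=(n-1)^{-1}n^{-1/2}g_2,\qquad w_{ij}=w(X_i,X_j),\qquad\delta=n^{2/p-3/2}.$$
Note that $\delta^p\ge n^{-1/2}$ for $p\le5/3$, with equality at $p=5/3$.

For a set $I$ of indices and a set $\Gamma$ of unordered pairs of distinct indices, let $S_I=\sum_I\xi_i$ and $W_\Gamma=\sum_\Gamma w_{ij}$. The full sums are denoted by $S$ and $W$. Then $T=T_n=S+W$ and $S\in H_1$ a.s. For $b\in H_0$ we write $\zeta=(b,T)=(b,W)$.

We may assume that $X_i=X_i^{\epsilon_i}$, where the $X_i^{\pm}$ have law $\mathbf P$, the $\epsilon_i$ are symmetric signs, and all these variables are independent. Put
$$\tilde w_{ij}=\frac14\sum_{e,e'=\pm1}ee'\,w(X_i^e,X_j^{e'}),\qquad Q_m=\sum_{i<j\le m}(b,\tilde w_{ij})^2.$$
Let $\mathbf P_m$ denote probability with respect to $\epsilon_1,\dots,\epsilon_m$ only.

**LEMMA 1.** *For $m\le n$ and $1\le q\le p$,*
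$$\mathbf P_m\{|\zeta|\ge Q_m^{1/2}/2\}\ge1/144,\tag{6}$$
$$\mathbf E\|W_\Gamma\|^p\le C\delta^p|\Gamma|n^{-2},\tag{7}$$
$$\mathbf E|\zeta|^q\le C\,\mathbf EQ_n^{q/2},\qquad\mathbf E|(b,W_\Gamma)|^q\le C(|\Gamma|n^{-2})^{q/2}\,\mathbf E|\zeta|^q.\tag{8}$$

*Proof.* As a function of $\epsilon_1,\dots,\epsilon_m$, the variable $\zeta$ is a polynomial of degree at most two in which $\epsilon_i\epsilon_j$ has coefficient $(b,\tilde w_{ij})$. Its second moment is therefore at least $Q_m$. By Bonami's inequality [2], its fourth moment is at most $81$ times the square of its second moment. The Paley–Zygmund inequality gives (6).

By (1), the sum $W_\Gamma$ computed from the $X_i^+$ is the conditional expectation of $4\sum_\Gamma\tilde w_{ij}$ given these variables. Interchanging $X_i^+$ and $X_i^-$ changes the sign of $\tilde w_{ij}$. Hence $\sum_\Gamma\tilde w_{ij}$ has the law of $\sum_\Gamma\epsilon_i\epsilon_j\tilde w_{ij}$, and
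$$\mathbf E\|W_\Gamma\|^q\le4^q\,\mathbf E\Big(\sum_\Gamma\|\tilde w_{ij}\|^2\Big)^{q/2}.$$
For $q=p$ the right side is at most $4^p|\Gamma|\,\mathbf E\|w_{12}\|^p$, which gives (7).

The same inequality holds for the real kernel $(b,w)$, and this gives the first part of (8). Averaging its right side over permutations of the indices and using concavity, we get
$$\mathbf E|(b,W_\Gamma)|^q\le C(|\Gamma|n^{-2})^{q/2}\,\mathbf EQ_n^{q/2}.$$
Finally, $\mathbf EQ_n^{q/2}\le C\mathbf E|\zeta|^q$ by (6). ∎

The next lemma averages over balls tangent to $H_1$.

**LEMMA 2.** *Let $k\le3$, $p=5/3$, $b\in H_0$ and $\|b\|=1$. Then*
$$D_n(A)\ge c\,\mathbf E|\zeta|^{k/2}\mathbf 1(\|S\|\le A/8)-C\delta^{\min(k,p)}.$$

*Proof.* Let $r=A/2$, $y\in H_1$ and $\|y\|\le r$. The two open balls of radius $r$ with centers $y\pm rb$ do not meet $H_1$. So each contains $T$ with probability at most $D_n(A)$. The condition for $T$ to lie in such a ball is
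$$\|T'-y\|^2<\pm2r\zeta-\|W''\|^2.$$
Consider the event
$$\Omega=\{\|S\|\le r/4,\ \|W\|\le r/4,\ \|W\|^2\le r|\zeta|\}.$$
On $\Omega$, one of the two conditions holds whenever $\|y-T'\|^2<r|\zeta|$, and all such $y$ satisfy $\|y\|\le r$. Averaging over $y$ uniformly distributed in $\{\|y\|\le r\}$ gives
$$2D_n(A)\ge r^{-k/2}\,\mathbf E|\zeta|^{k/2}\mathbf 1(\Omega).$$
If the second or the third condition in $\Omega$ fails, then $|\zeta|^{k/2}\le C\|W\|^{\min(k,p)}$. It remains to apply (7). ∎

We must now rule out the possibility that $\zeta$ is large only when $S$ is large.

**LEMMA 3.** *Under the conditions of Lemma 2,*
$$D_n(A)\ge c\,\mathbf EQ_n^{k/4}-C\delta^{\min(k,p)}.\tag{9}$$

*Proof.* Let $h=(b,\tilde w_{12})$ and $e_m=\mathbf Eh^2Q_m^{k/4-1}$, where the integrand is zero if $h=0$. The sequence $e_m$ is nonincreasing, and by symmetry
$$\mathbf EQ_m^{k/4}=\binom m2e_m.\tag{10}$$
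Put $\kappa=A/16$, $\tau=\kappa/864$ and $\theta=\min\{1/2,(\tau/16)^2\}$. Let $m$ be the largest even integer not exceeding $\theta n$, and let $I=\{1,\dots,m\}$. By (10), $\mathbf EQ_m^{k/4}\ge c\,\mathbf EQ_n^{k/4}$.

For $J\subset I$, let $\Lambda_J$ be the average of $\|S_J\|$ over the signs. It depends only on $X_i^\pm$, $i\in J$, and is subadditive over disjoint sets. Also
$$\mathbf P\{\Lambda_J>\tau\}\le\theta^{1/2}/\tau\le1/16.$$
Split $\{3,\dots,m\}$ into halves $I_1,I_2$. If $\Lambda_I>3\tau$, then $\Lambda_{I_1}>\tau$, or $\Lambda_{I_2}>\tau$, or the event $B=\{\max_{i\le m}\Lambda_{\{i\}}>\tau/2\}$ occurs. We insert these three alternatives in the right side of the identity
$$\mathbf EQ_m^{k/4}\mathbf 1(\Lambda_I>3\tau)=\binom m2\mathbf Eh^2Q_m^{k/4-1}\mathbf 1(\Lambda_I>3\tau).$$

For the first alternative, delete from $Q_m$ all pairs meeting $I_1$. This increases $h^2Q_m^{k/4-1}$ and makes it independent of $\Lambda_{I_1}$. The contribution is therefore at most
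$$\frac1{16}\binom m2e_{m/2+1}\le\frac14\mathbf EQ_{m/2+1}^{k/4}\le\frac14\mathbf EQ_m^{k/4}.$$
The second alternative is treated in the same way. Since $B$ is symmetric in the indices, the third contributes
$$\mathbf EQ_m^{k/4}\mathbf 1(B)\le\mathbf P(B)+\mathbf EQ_m^{p/2}\le Cn\mathbf E\|\xi_1\|^3+n^2\mathbf E\|w_{12}\|^p\le Cn^{-1/2}.$$
Thus
$$\mathbf EQ_m^{k/4}\mathbf 1(\Lambda_I\le3\tau)\ge c\,\mathbf EQ_n^{k/4}-Cn^{-1/2}.$$

If $\Lambda_I\le3\tau$, then $\mathbf P_m\{\|S_I\|>\kappa\}\le1/288$. By (6), the inequalities $\|S_I\|\le\kappa$ and $|\zeta|\ge Q_m^{1/2}/2$ then hold together with $\mathbf P_m$-probability at least $1/288$. The vector $S-S_I$ is independent of all variables with indices in $I$, and $\mathbf P\{\|S-S_I\|\le\kappa\}\ge c$ by the central limit theorem. Hence
$$\mathbf E|\zeta|^{k/2}\mathbf 1(\|S\|\le2\kappa)\ge c\,\mathbf EQ_m^{k/4}\mathbf 1(\Lambda_I\le3\tau),$$
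and (9) follows from Lemma 2. ∎

We turn to the upper bounds, beginning with two facts about sums.

**LEMMA 4.** *There are $c_0,c_1\in(0,1/2]$ with the following property. If a random vector $\eta\in H_1$ satisfies $\mathbf E\min(1,\|\eta-g_1(X_1)\|)\le c_0$, then*
$$|\mathbf Ee^{i(t,\eta)}|\le e^{-c\|t\|^2},\qquad t\in H_1,\ \|t\|\le c_1.\tag{11}$$
*For independent copies $\eta_i$ of $\eta$, $m\ge n/200$ and $\rho\ge n^{-1/2}$,*
$$\sup_x\mathbf P\{\|n^{-1/2}(\eta_1+\dots+\eta_m)-x\|\le\rho\}\le C\rho^k.\tag{12}$$

*Proof.* For unit $u\in H_1$, the variable $(u,g_1(X_1)-g_1(X_2))$ has variance at least $2\sigma_k^2$ and a bounded third absolute moment. Hence, for some $c_1$ not depending on $u$, its modulus lies in $[2c_1,1/(2c_1)]$ with probability at least $2c_1$. With $c_0=c_1^2/4$, Markov's inequality shows that $|(u,\eta_1-\eta_2)|\in[c_1,1/c_1]$ with probability at least $c_1$. So for $\|t\|\le c_1$,
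$$1-|\mathbf Ee^{i(t,\eta)}|^2=\mathbf E\big(1-\cos(t,\eta_1-\eta_2)\big)\ge c_1^3\|t\|^2/3.$$
This proves (11).

By Esseen's inequality [6], a law in $\mathbf R^k$ with characteristic function $\varphi$ gives any ball of radius $\rho$ mass at most $C\rho^k\int_{\|t\|\le1/\rho}|\varphi(t)|\,dt$. Applying it with radius $\rho/c_1$ gives (12). ∎

Let $Z\in H_1$ be independent of the sample and have an infinitely differentiable characteristic function $\varphi_Z$ vanishing for $\|t\|\ge c_1$. All moments of $Z$ are finite. Call a real function $\psi\in C^3(H_1)$ a *bump* if it vanishes outside the unit ball and its partial derivatives of orders $0,\dots,3$ are at most one in modulus.

**LEMMA 5.** *Let $|I|=m$, $0\le m<n$, and $s=(m+1)/n$. The density of $S_I+n^{-1/2}Z$ can be written as*
$$\int s^{-k/2}\psi\big((x-z)/\sqrt s\big)\,\Pi(d\psi,dz),$$
*where $\Pi$ is a measure of total mass at most $C$ on pairs consisting of a bump and a point of $H_1$.*

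*Proof.* Choose $L$ with $\mathbf P\{\|g_1\|>L\}\le c_0$. The law of $g_1$ given $\|g_1\|\le L$ can be coupled with $g_1$ as required in Lemma 4. Let $\varphi$ be the characteristic function of this law after centering.

Condition on the set of $i\in I$ with $\|g_1(X_i)\|>L$ and on the corresponding observations. Let $m_0$ be the number of remaining indices. Up to a shift, $s^{-1/2}(S_I+n^{-1/2}Z)$ then has characteristic function
$$\varphi^{m_0}(t/\sqrt{m+1})\,\varphi_Z(t/\sqrt{m+1}).$$
Put $K=(m+1)/(m_0+1)$. Each derivative of $\varphi$ is bounded, and $\|\nabla\varphi(u)\|\le C\|u\|$. By (11), the derivatives of order $j$ of the displayed function are therefore at most $C_j(1+\|t\|)^je^{-c\|t\|^2/K}$ in modulus.

By Fourier inversion, the corresponding density and its derivatives up to order three are bounded by $CK^{k+2}(1+\|x\|)^{-k-1}$. A smooth partition of unity subordinate to a lattice of unit balls represents this density as a combination of translated bumps, with total weight at most $CK^{k+2}$. Finally, $m_0$ is binomial with success probability at least $1/2$, so $\mathbf EK^{k+2}\le C$. ∎

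In Lemmas 6–8 we assume that
$$k\ge2,\qquad4/3<p\le5/3,\qquad q=\min(k/2,p).$$
Define $\chi(x,v)=\mathbf 1(\|x\|^2<v)$ on $H_1\times\mathbf R$. By Lemma 5,
$$\mathbf E\chi(x+S_I+n^{-1/2}Z,\,v)=\int f(x,v)\,\Pi(d\psi,dz),\tag{13}$$
where
$$f(x,v)=F\Big(\frac{x+z}{\sqrt s},\frac vs\Big),\qquad F(y,v)=\int_{\|u\|^2<v}\psi(u-y)\,du.$$
We write $F_v=\partial F/\partial v$, and set $F_v=0$ for $v\le0$. An increment $d\in H_1\times\mathbf R$ is *tangential* if $d=(h,0)$ and *normal* if $d=(0,u)$. Its length is $|d|$, and $\partial_df=f(\cdot+d)-f$.

**LEMMA 6.** (a) *The $y$-derivatives of $F$ of orders $0,\dots,3$ are bounded by $C$, and those of $F_v$ of orders $0,1,2$ by $C/(1+\|y\|)$. Moreover,*
$$|F_v(y,v+u)-F_v(y,v)|\le C|u|^{q-1}.\tag{14}$$

(b) *Let each of $d_1,d_2$ be tangential or normal, with $H_1$-components $h_1,h_2$. Let $\rho$ be the least of $\|x+z\|$, $\|x+z+h_1\|$, $\|x+z+h_2\|$. Then*
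$$|\partial_{d_1}\partial_{d_2}f(x,v)|\le C(1+\rho^{-p})s^{-p/2}(|d_1||d_2|)^{p/2}+C\,\mathbf 1(\rho\le2\sqrt s)\,s^{-q}(|d_1||d_2|)^{q/2}.\tag{15}$$
*The last term is present only if both increments are normal.*

*Proof.* The assertion about $F$ is clear. For $v>0$,
$$F_v(y,v)=\tfrac12v^{k/2-1}\int_{\|\theta\|=1}\psi(\sqrt v\,\theta-y)\,d\theta.$$
The integrand vanishes unless $|\sqrt v-\|y\||\le1$, and its support has surface measure at most $C(1+\sqrt v)^{1-k}$. Since $k\ge2$, this gives the bounds for $F_v$ and its $y$-derivatives.

Differentiating once more, we get $|F_{vv}|\le C(1+\|y\|)^{-2}$ for $v\ge1$. If $\|y\|>2$, this bound holds for all $v$. If $k\ge3$, then $q>1$, $F_v$ is continuous at $v=0$, and $|F_{vv}|\le Cv^{q-2}$ on $(0,1]$. Together with the boundedness of $F_v$, this gives (14). If $k=2$, then $q=1$ and boundedness alone gives (14).

To prove (b), let $m(d)=\min(1,|d|/\sqrt s)$ for tangential $d$, and $m(d)=\min(1,|d|/(\rho\sqrt s))$ for normal $d$. We claim that
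$$|\partial_{d_1}\partial_{d_2}f|\le C\,m(d_1)m(d_2),$$
unless both increments are normal and $\rho\le2\sqrt s$.

For two tangential increments this follows from the bounds on the $y$-derivatives of $F$. For two normal increments with $\rho>2\sqrt s$, it follows from the bounds on $F,F_v,F_{vv}$. In the mixed case, note that $F(y,v+u)-F(y,v)$ and its $y$-gradient are bounded by $C\min\{1,|u|/(1+\|y\|)\}$. If the tangential increment is shorter than $\sqrt s$, apply the mean value theorem. Otherwise bound the two first differences separately. This proves the claim, and $\min(1,t)\le t^{p/2}$ gives the first term of (15).

In the remaining case, (14) gives the bounds $Cs^{-q}|d_1||d_2|^{q-1}$ and $Cs^{-q}|d_2||d_1|^{q-1}$. Their geometric mean is the last term of (15). ∎

We now partition the pairs of indices. Choose $l_*$ with $n/4<2^{l_*}\le n/2$. The *level* of an index $i$ is $\min(\lfloor\log_2i\rfloor,l_*)$, and its *color* is its residue modulo $9$. A *cell* consists of all pairs with a given set of colors and a given level $l$ of the smaller index. Its *scale* is $2^l/n$. A cell of scale $s$ contains at most $4sn^2$ pairs, and there are at most $45$ cells of each scale.

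The next lemma controls the quantity $\rho$ in (15).

**LEMMA 7.** *Let $J$ be the set of indices of level $l_*$ with a given color, and let $\mathcal G=\sigma(X_i:i\notin J)$. Let $\Gamma$ be a union of cells, and put $\lambda=\delta^{7/8}$. There is an event $B$ with $\mathbf P(B)\le C(n^{1-p}+\delta^{9p/8})$ such that, for every $\mathcal G$-measurable $x_0\in H_1$ and $\rho\ge\lambda$,*
$$\mathbf P\big(\{\|x_0+S_J+W'_\Gamma\|\le\rho\}\setminus B\ \big|\ \mathcal G\big)\le C\rho^k.$$

*Proof.* Split $J$ into nine parts $J_\alpha$, each with at least $n/200$ elements. Let $R_\alpha$ be the part of $W'_\Gamma$ coming from pairs inside $J_\alpha$. These variables are independent, so by (7)
$$\mathbf P\{\min_\alpha\|R_\alpha\|>\lambda\}\le C(\delta/\lambda)^{9p}=C\delta^{9p/8}.$$
The set $K_\alpha=\{j\notin J_\alpha:\{i,j\}\in\Gamma\}$ is the same for all $i\in J_\alpha$. Put
$$\ell_\alpha(x)=n^{1/2}\sum_{j\in K_\alpha}w'(x,X_j),\qquad L_\alpha=\int\|\ell_\alpha(x)\|\,\mathbf P(dx).$$
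Apply Jensen's inequality and then (7) to the pairs $\{i,j\}$, $j\in K_\alpha$, with $i$ fixed. This gives $\mathbf EL_\alpha^p\le Cn^{1-p}$. Hence the event
$$B=\{\min_\alpha\|R_\alpha\|>\lambda\}\cup\{\max_\alpha L_\alpha>c_0\}$$
has the stated probability.

Let $x=x_0+S_J+W'_\Gamma$. Outside $B$, the inequality $\|x\|\le\rho$ implies that $\|x-R_\alpha\|\le2\rho$ and $L_\alpha\le c_0$ for some $\alpha$. Given the observations outside $J_\alpha$, the vector $x-R_\alpha$ is a constant plus
$$n^{-1/2}\sum_{i\in J_\alpha}(g_1+\ell_\alpha)(X_i).$$
Now apply (12) on $\{L_\alpha\le c_0\}$ and sum over $\alpha$. ∎

**LEMMA 8.** *If $\|a\|\le A$ and $b=a''$, then*
$$\Delta_n(a)\le C\omega,\qquad\text{where }\ \omega=\delta^p+\mathbf E|\zeta|^q.$$

*Proof.* Let $r\ge0$ and $P_0=(S+n^{-1/2}Z-a',\ r^2-\|b\|^2)$. The indicators of the events $\|S+n^{-1/2}Z-a\|<r$ and $\|T+n^{-1/2}Z-a\|<r$ are, respectively,
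$$\chi(P_0)\qquad\text{and}\qquad\chi\big(P_0+(W',\,2\zeta-\|W''\|^2)\big).$$

We cut the increment into pieces. Each cell $\Gamma$ gives a tangential piece $(W'_\Gamma,0)$ and a *linear* normal piece $(0,2(b,W_\Gamma))$, both having the scale of $\Gamma$. Each ordered pair of cells gives a *quadratic* normal piece
$$\Big(0,\ -(W''_{\Gamma_1},W''_{\Gamma_2})\,\mathbf 1\big(\|W_{\Gamma_1}\|\le1,\ \|W_{\Gamma_2}\|\le1\big)\Big),$$
having the smaller of the two scales. By (7), the pieces add up to the increment outside an event of probability at most $C\delta^p$.

Number the pieces $d_1,\dots,d_N$ so that their scales $s_\mu$ are nondecreasing. There are at most $C\log(2/s)$ pieces of scale $s$, so
$$N\le C\log^2n,\qquad\sum_\mu s_\mu^{1/12}\le C.\tag{16}$$
The piece $d_\mu$ involves at most four colors, and only indices $i\ge ns_\mu$.

For a quadratic piece of scale $s$, label the cells so that $\Gamma_1$ has scale $s$. Then (7) and Hölder's inequality give
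$$\mathbf E|d|^q\le\mathbf E|d|\le\mathbf E\|W_{\Gamma_1}\|\|W_{\Gamma_2}\|^{p-1}\le C\delta^ps^{1/p}.\tag{17}$$
By (7), (8) and (17),
$$\mathbf E|d_\mu|^p\le C\delta^ps_\mu\ \text{ for all pieces},\qquad\mathbf E|d_\mu|^q\le C\omega s_\mu^{1/2}\ \text{ for normal pieces}.\tag{18}$$
Telescoping twice, we obtain
$$\chi\Big(P_0+\sum_\mu d_\mu\Big)-\chi(P_0)=\sum_\mu\partial_{d_\mu}\chi(P_0)+\sum_{\mu<\nu}\partial_{d_\mu}\partial_{d_\nu}\chi\Big(P_0+\sum_{j>\nu}d_j\Big).\tag{19}$$

*The first sum.* Fix $\mu$, and let $I$ consist of all indices of a color not involved in $d_\mu$. Integrate out $S_I$ and $Z$ by (13); here $s\ge1/9$. It suffices to estimate $\mathbf E\,\partial_{d_\mu}f(S-S_I-a',\,r^2-\|b\|^2)$ uniformly in $\psi,z$.

For a quadratic piece, Lemma 6(a) gives the bound $C\mathbf E|d_\mu|$, and we use (17). For a tangential or linear piece with cell $\Gamma$, take the first-order Taylor expansion. By Lemma 6(a), the remainder is at most $C|d_\mu|^p$ or $C|d_\mu|^q$, respectively. The main term has the form
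$$\sum_{\{i,j\}\in\Gamma}\big(G(S-S_I),\,w_{ij}\big),$$
where $G:H_1\to H$ and its first two derivatives are bounded by $C$.

By (1), the expectation of a summand does not change if we replace $G(S-S_I)$ by $\partial_{\xi_i}\partial_{\xi_j}G(S-S_I-\xi_i-\xi_j)$. The norm of this difference is at most $C\bar\xi_i\bar\xi_j$, where $\bar\xi_i=\min(1,\|\xi_i\|)$. With $p'=p/(p-1)$ we have $\mathbf E\bar\xi_1^{\,p'}\le Cn^{-\min(p',3)/2}$. By Hölder's inequality,
$$n^2\,\mathbf E\bar\xi_1\bar\xi_2\|w_{12}\|\le C\max(n^{-1/2},n^{3/p-5/2})\le C\delta^p.$$
The last step uses $p\le5/3$ and $(p-1)(p-2)\le0$. Since $|\Gamma|\le4s_\mu n^2$, we conclude that for every piece
$$|\mathbf E\,\partial_{d_\mu}\chi(P_0)|\le C\omega s_\mu^{1/2}.\tag{20}$$

*The second sum.* Fix $\mu<\nu$, and choose a color involved in neither $d_\mu$ nor $d_\nu$. Let $I$ consist of the indices $i<ns_\nu$ of this color, and let $J$ consist of its indices of level $l_*$. These sets are disjoint.

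The observations in $I$ enter the corresponding term of (19) only through $S_I$. So we can apply (13), with $s_\nu/9\le s\le s_\nu$. It remains to estimate $\mathbf E|\partial_{d_\mu}\partial_{d_\nu}f(x,v)|$, where $v$ is random and
$$x=S-S_I+W'_\Gamma-a'$$
for some union of cells $\Gamma$. We use (15), whose right side does not involve $v$.

Take $\mathcal G$ and $B$ from Lemma 7. Both pieces are $\mathcal G$-measurable, so that lemma applies to each of the three norms defining $\rho$. Thus the event $B_1=B\cup\{\rho\le\lambda\}$ has probability at most $C\pi_n$, where
$$\pi_n=n^{1-p}+\delta^{9p/8}+\delta^{7/4}.$$
On $B_1$ we use $|f|\le C$. Since $p<k$ and $q\le k/2$, Lemma 7 also gives
$$\mathbf E\big(\rho^{-p}\mathbf 1(B_1^c)\mid\mathcal G\big)\le C,\qquad\mathbf P\big(\{\rho\le2\sqrt s\}\setminus B_1\mid\mathcal G\big)\le Cs^q.$$
By (15), (18) and the Cauchy–Schwarz inequality, the expectation of our term is at most, in modulus,
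$$C\delta^p(s_\mu s_\nu)^{1/2}s_\nu^{-p/2}+C\omega(s_\mu s_\nu)^{1/4}+C\pi_n\le C\omega(s_\mu s_\nu)^{1/12}+C\pi_n.\tag{21}$$
Here we used $s_\mu\le s_\nu$ and $p\le5/3$.

Each term of $\pi_n$ is smaller than $\delta^p$ by a positive power of $n$, so $N^2\pi_n\le C\delta^p$. By (16), (20) and (21), the expectation of (19) is $O(\omega)$.

*Removal of the smoothing.* By [12], the laws of $S$ and $Y$ differ by at most $Cn^{-1/2}$ on convex subsets of $H_1$. The laws of $Y+n^{-1/2}Z$ and $Y$ differ by at most $Cn^{-1/2}$ in total variation. Hence $\tilde R=\|T+n^{-1/2}Z-a\|$ satisfies
$$\sup_r|\mathbf P\{\tilde R<r\}-\mathbf P\{\|Y-a\|<r\}|\le C\omega.\tag{22}$$
The density of $\|Y-a'\|^2$ at $v$ is at most $Cv^{k/2-1}e^{-cv}$. As $k\ge2$, the density of $\|Y-a\|$ is bounded by $C$.

Let $R=\|T-a\|$, and choose $C_1$ with $\mathbf P\{\|Z\|\le C_1\}\ge1/2$. By independence and (22), for all $u\ge0$,
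$$\mathbf P\{|R-r|\le u\}\le2\mathbf P\{|\tilde R-r|\le u+C_1n^{-1/2}\}\le C(u+\omega).$$
Consequently
$$|\mathbf P\{R<r\}-\mathbf P\{\tilde R<r\}|\le\mathbf P\{|R-r|\le n^{-1/2}\|Z\|\}\le C\omega.$$
Together with (22), this proves the lemma. ∎

**LEMMA 9.** *If $k=1$ and $4/3<p\le2$, then $D_n(A)\le C\delta^{1/2}$.*

*Proof.* Let $b=a''$ and $t=r^2-\|b\|^2$. The event $\|T-a\|<r$ means that
$$|S+W'-a'|<(t+2\zeta-\|W''\|^2)_+^{1/2}.$$
If exactly one of $T$ and $S$ lies in the ball, then
$$\big||S-a'|-t_+^{1/2}\big|\le2\|W\|+(2A\|W\|)^{1/2}.\tag{23}$$
Split the pairs into three sets $\Gamma_j$ so that $\Gamma_j$ avoids the indices congruent to $j$ modulo $3$. Then $\|W\|\le3\|W_{\Gamma_j}\|$ for some $j$. For each $j$, condition on the observations outside that residue class and apply (12). This bounds the probability of (23) by
$$C\sum_j\mathbf E\big(\|W_{\Gamma_j}\|+\|W_{\Gamma_j}\|^{1/2}+n^{-1/2}\big)\le C\delta^{1/2}.$$
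The Berry–Esseen theorem for $S$ completes the proof. ∎

*Proof of Theorem 1.* Take $p=5/3$, so that $q=k/2$ and $\delta^p=n^{-1/2}$. Lemma 8 gives $D_n(A)\le C(M_n+n^{-1/2})$. Inequalities (8) and (9), which are uniform in the unit vector $b$, give $D_n(A)\ge cM_n-Cn^{-1/2}$. ∎

*Proof of Theorem 2.* Fix a unit vector $b\in H_0$. Define $\tilde g_2$ from $g_2$ as $\tilde w_{12}$ was defined from $w$. Apply the strong law for U-statistics [10], with truncation if the mean is infinite, and then Jensen's inequality. This gives
$$nQ_n\to\tfrac12\mathbf E(b,\tilde g_2)^2\ge\tfrac1{32}\mathbf E(b,\Phi)^2\quad\text{a.s.}$$
By Fatou's lemma,
$$\liminf n^{k/4}\,\mathbf EQ_n^{k/4}\ge\big(\mathbf E(b,\Phi)^2/32\big)^{k/4}.$$
The error term in (9) is $O(n^{-3/10})$ for $k=1$ and $O(n^{-1/2})$ for $k=2$. If $\Phi$ does not lie in $H_1$ a.s., then $\mathbf E(b,\Phi)^2>0$ for some $b$. Both lower bounds follow.

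If $k=1$ and $\Phi\in H_1$ a.s., the problem is one-dimensional. Under (3) the Kolmogorov distance is then $O(n^{-1/2})$ by [9], and balls meet $H_1$ in intervals.

If $k=2$ and $\mathbf E(b,\Phi)^2<\infty$ for all $b\in H_0$, the closed graph theorem gives $\mathbf E(b,\Phi)^2\le C\|b\|^2$. The variables $(b,w_{ij})$ are orthogonal, so $M_n\le Cn^{-1/2}$, and Theorem 1 applies. ∎

*Proof of Theorem 3.* For $k=1$, part (i) is Lemma 9. For $k\ge2$, apply Lemma 8 with $\min(p,5/3)$ in place of $p$. Then bound $\mathbf E|\zeta|^q\le C\delta^q$ by (7), used with the original $p$. This proves (i).

For (ii), take the kernel (4) and $a=b=(0,\dots,0,1)$. Then $S$ has the law of $Y$ and is independent of
$$\zeta=(n-1)^{-1}n^{-1/2}\sum_{i<j}\eta_i\eta_j.$$
The radius $r=1$ gives, for $0<u\le1/2$,
$$\Delta_n(a)\ge\mathbf P\{\|S\|^2<2\zeta-\zeta^2\}\ge c\,u^{k/2}\,\mathbf P\{u/2\le\zeta\le1\}.\tag{24}$$

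If $p=2$, then $\gamma<1/2$ means that $k=1$ and $\gamma=1/4$. Take $\eta_i=\pm1$. Then $2n^{1/2}\zeta+1$ has a $\chi^2_1$ limit law, and (24) with $u=n^{-1/2}$ gives $\Delta_n(a)\ge cn^{-1/4}$.

Now let $p<2$. We shall choose integers $n_1\ge4$ and $n_{l+1}\ge2n_l$. With $\delta_l=n_l^{2/p-3/2}$, define $u_l\le1/2$ and $\pi_l\le1$ by
$$u_l^p\pi_l^2=4^{-l}\delta_l^p,$$
taking $\pi_l=1$ if $k/2\le p$, and $u_l=1/2$ if $k/2>p$. In both cases
$$u_l^{k/2}\pi_l^2\ge c\,4^{-l}n_l^{-\gamma}.\tag{25}$$
Put $y_l=\big(u_l(n_l-1)n_l^{1/2}\big)^{1/2}$. Let $\eta$ take each of the values $\pm y_l$ with probability $\pi_l/(2n_l)$, and the value $0$ otherwise. Then
$$\mathbf E|\eta|^p\le\sum_lu_l^{p/2}\pi_l\,n_l^{3p/4-1}=\sum_l2^{-l}=1,$$
so $\mathbf E\|g_2\|^p\le1$.

Since $p<2$, for fixed $l$ the ratio $y_l^2/n_l$ tends to infinity with $n_l$. Setting $y_0=1$, we can therefore choose the $n_l$ successively so that
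$$y_l^2\ge l\,n_l\,y_{l-1}^2,\qquad\varepsilon_{n_l}\le8^{-l}.$$

Let $n=n_l$. Consider the event that exactly two of $\eta_1,\dots,\eta_n$ equal $y_l$ and all the others have modulus less than $y_l$. Its probability is at least
$$\binom n2\Big(\frac{\pi_l}{2n}\Big)^2\Big(1-\frac2n\Big)^{n-2}\ge c\pi_l^2.$$
Given this event and the two positions, the other $\eta_i$ are independent, symmetric and bounded by $y_{l-1}$. So $\zeta/u_l$ has conditional mean $1$ and conditional variance at most
$$\frac{4ny_{l-1}^2}{y_l^2}+\frac{n^2y_{l-1}^4}{y_l^4}\le\frac5l.$$
For large $l$, Chebyshev's inequality gives $\mathbf P\{u_l/2\le\zeta\le1\}\ge c\pi_l^2$. By (24) and (25),
$$\varepsilon_n^{-1}n^\gamma\Delta_n(a)\ge c\,2^l,$$
which proves (ii). ∎

*Proof of (5).* Let $b=(0,\dots,0,1)$. For $I\subset\{1,\dots,n\}$, let $\Gamma(I)$ be the set of pairs with exactly one index in $I$. By stability, $(b,W_{\Gamma(I)})$ has the law of
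$$(n-1)^{-1}n^{-1/2}\big(|I|(n-|I|)\big)^{1/\alpha}\eta_1\eta_2.$$
The variable $\zeta$ is twice the average of $(b,W_{\Gamma(I)})$ over all $I$. Since $1\le k/2<\alpha$, convexity gives $M_n\le Cn^{(2/\alpha-3/2)k/2}$. The reverse inequality follows from (8) with $|I|=\lfloor n/2\rfloor$. In the stated ranges of $\alpha$ we have $n^{1/2}M_n\to\infty$, and Theorem 1 gives (5). ∎
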